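# Minimal disjunctive representations for the convex hull of quadratic forms on the 3-cube

Claude

*Autonomous unpublished manuscript*

**Abstract** For a polytope $\mathscr P\subset\Re^3$, let $\mathscr C$ be the convex hull of the matrices $\binom1p\binom1p^T$, $p\in\mathscr P$. Anstreicher and Burer wrote $\mathscr C$ as a disjunction with one piece for each tetrahedron of a triangulation, each piece using one $4\times4$ semidefinite constraint. We ask how many such pieces are needed when linear constraints and auxiliary variables are not counted. For the cube, where a triangulation needs five, the answer is exactly four, and we give the four pieces explicitly. For a pyramid over an $m$-gon inscribed in a circle, at least $m/3$ pieces are needed, against $m-2$ for a triangulation. We also consider formulations for the cube that need not be disjunctive. If their semidefinite constraints have order at most four, then at least three of these constraints are nonlinear and at least two have order four. Hence no finite system of linear and second-order cone constraints makes the standard semidefinite relaxation exact.

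**Keywords** Quadratic form · convex hull · disjunctive programming · semidefinite programming · extended formulation

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

Let $Y(p)=\binom1p\binom1p^T$, and let $\mathscr C(\mathscr P)=\mathrm{Conv}\{Y(p)\mid p\in\mathscr P\}$ for a three-dimensional polytope $\mathscr P$. Anstreicher and Burer [1] described this set for a tetrahedron by one doubly nonnegative $4\times4$ matrix. They handled other polytopes by a disjunction over a triangulation. For the cube $\mathscr B=[0,1]^3$ this takes six semidefinite constraints, or five with the smallest triangulation.

Later work has sought to describe $\mathscr C(\mathscr B)$ by strengthening the single constraint $Y\succeq0$. Burer and Letchford [6] showed that adding the reformulation-linearization (RLT) and triangle inequalities is not enough. Anstreicher and Puges [2] narrowed the gap with further linear inequalities, and with second-order cone constraints in one extra variable. To our knowledge, triangulation has remained the exact formulation with the fewest semidefinite constraints of order at most four; see also the discussion in [11]. In this paper we study how far that number can be reduced.

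By a *formulation* of a set $\mathscr D$ we mean a description
$$\mathscr D=\{Y\mid \exists u:\ M_j(Y,u)\succeq0,\ j=1,\dots,N\},$$
where each $M_j$ is an affine, real symmetric matrix function of **order at most four**. The constraints of order one are linear inequalities, and the others are called *blocks*. A *piece* is a compact set that has a formulation with at most one block. A *disjunction with $k$ pieces* is an expression $\mathrm{Conv}(\mathscr D_1\cup\dots\cup\mathscr D_k)$ in which each $\mathscr D_i$ is a piece. The representation in [1] has this form.

We first show that $\mathscr C(\mathscr B)$ is a disjunction with four pieces (Theorem 1). We cut the cube into four bipyramids and impose semidefiniteness and RLT on each. The point is that a piece need not be exact for its own bipyramid: it only has to lie in $\mathscr C(\mathscr B)$.

We next prove that three pieces never suffice for the cube (Theorem 2). The same method shows that a pyramid over an inscribed $m$-gon needs at least $m/3$ pieces (Theorem 3). Among disjunctions, triangulation is therefore optimal up to a constant factor in the worst case.

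Finally, we show that every formulation of $\mathscr C(\mathscr B)$ has at least three blocks, at least two of which have order four (Theorem 4). Second-order cones can be written with blocks of order two, so no finite extension of the system in [2] by such constraints is exact. We do not decide whether three blocks suffice when the disjunctive form is dropped.

Averkov [3], extending Fawzi [8], proved a bound that already forces one block of order four. Like theirs, our lower bounds use the zeros of a cone factorization [10]. Fawzi and Parrilo [9] bounded the number of fixed-size constraints for polytopes of growing dimension. Here the dimension is fixed and linear constraints are free, and we rely instead on a rigidity property of blocks of order four.

**Notation.** We write $p=(x,y,z)$. A quadratic is a polynomial $q$ of degree at most two, identified with the symmetric matrix for which $q(p)=q\bullet Y(p)$. It is *valid* for a set if it is nonnegative there. An affine function $L$ is identified with a vector in $\Re^4$, so $L^2$ corresponds to $LL^T$. The top left entry of $Y$ is $Y_{00}$. Vertices and edges of $\mathscr B$ are written as strings; for example, $11t$ is the edge joining $110$ to $111$.

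## 2 Four pieces for the 3-cube

We will reduce the construction to plane sections of the cube, so we begin with polygons. The following lemma is assembled from standard tools, and we claim no novelty for it. It uses the S-lemma.

**Proposition 1** [13] *Let $q,g$ be quadratic forms, with $g$ positive somewhere. If $g\ge0$ implies $q\ge0$, then $q-\lambda g\succeq0$ for some $\lambda\ge0$.*

**Lemma 1** *A quadratic valid for a convex polygon $K\subset\Re^2$ is a sum of squares of affine functions, products of two affine functions nonnegative on $K$, and valid quadratics that vanish at five or more vertices of $K$.*

*Proof* The valid quadratics form a closed pointed cone, so we may assume that $q$ spans an extreme ray and that $q\not\succeq0$. Regard $q$ as a form on $\Re^3$ that is nonnegative on the cone $\hat K$ over $K$.

Suppose $q$ has one negative eigenvalue. Then $\{q<0\}=N\cup-N$ for an open convex cone $N$. Separation gives linear forms $f_1,f_2$, nonnegative on $\hat K$, with $f_1<0$ on $N$ and $f_2<0$ on $-N$. Thus $f_1f_2<0$ wherever $q<0$, and Proposition 1 gives $q-\lambda f_1f_2\succeq0$.

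Otherwise $q$ has one positive and two negative eigenvalues, and $\hat K$ lies in one nappe of $\{q\ge0\}$. By the reverse Cauchy–Schwarz inequality, the bilinear form of $q$ is positive at every pair of distinct vertices. If $q$ vanishes at no more than four vertices, choose a form $q'$ that vanishes at these vertices and is not a multiple of $q$. For small $\varepsilon$, the bilinear forms of $q\pm\varepsilon q'$ are nonnegative at all pairs of vertices. Both forms are then valid, contradicting extremality. □

For a vertex $v$ of $\mathscr B$, let $\xi_1,\xi_2,\xi_3$ be the three functions among $x,y,z,1-x,1-y,1-z$ that vanish at $v$. Put
$$\eta_1=1-\xi_2-\xi_3,\qquad \eta_2=1-\xi_1-\xi_3,\qquad \eta_3=1-\xi_1-\xi_2 .$$
The inequalities $\xi\ge0$, $\eta\ge0$ describe a bipyramid $\mathscr V_v\subset\mathscr B$. Its vertices are $v$, the three neighbors of $v$, and the center of the cube. Define
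$$\mathscr D_v=\{Y\succeq0\mid Y_{00}=1,\ (fg)\bullet Y\ge0\ \text{ for distinct } f,g\in\{\xi_1,\xi_2,\xi_3,\eta_1,\eta_2,\eta_3\}\}.$$
By Farkas' lemma, every $Y\in\mathscr D_v$ satisfies
$$(fg)\bullet Y\ge0\quad\text{for all affine } f,g \text{ that are nonnegative on }\mathscr V_v. \tag{1}$$
Taking $fg=\xi_i(1-\xi_i)$ shows that $\mathscr D_v$ is bounded, so it is a piece.

We also need some identities. For $h,a,b,d\ge0$ and $c=h+a+b$, let
$$L=h(1-x-y)-ax-by+dz. \tag{2}$$
Define $r$ by the first equation below. The others follow by expansion.
$$\begin{aligned}
r&=dz(1-x-y)+cxy,\\
r+yL&=dz(1-x)+hy(1-y)+by(x-y),\\
r+xL&=dz(1-y)+hx(1-x)+ax(y-x),\\
r+(x+y-1)L&=c(1-x)(1-y)+(x+y-1)\big[(h+a)(1-x)+(h+b)(1-y)\big].
\end{aligned}\tag{3}$$

**Theorem 1** $\mathscr C(\mathscr B)=\mathrm{Conv}(\mathscr D_{000}\cup\mathscr D_{110}\cup\mathscr D_{101}\cup\mathscr D_{011})$.

*Proof* If $v$ is a nearest point to $p\in\mathscr B$ among the four listed vertices, then $p\in\mathscr V_v$ and $Y(p)\in\mathscr D_v$. For the reverse inclusion, let $v$ be any vertex and $Y$ an extreme point of $\mathscr D_v$. We show that $Y\in\mathscr C(\mathscr B)$.

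First, $Y$ is singular. Suppose instead that $Y\succ0$, and let $p_i$ be the neighbor of $v$ where $\xi_i=1$. Of the fifteen products defining $\mathscr D_v$, only $\xi_i\eta_i$ is nonzero at $p_i$. If $(\xi_i\eta_i)\bullet Y>0$, then $Y\pm\varepsilon(Y-Y(p_i))\in\mathscr D_v$ for small $\varepsilon$, contradicting extremality. Hence $(\xi_i\eta_i)\bullet Y=0$ for all $i$. Since $\xi_1-\xi_2=\eta_1-\eta_2$,
$$(\xi_1-\xi_2)^2\bullet Y=-(\xi_1\eta_2+\xi_2\eta_1)\bullet Y\le0,$$
which contradicts $Y\succ0$.

Choose $L\ne0$ with $YL=0$. It is nonconstant, and $q\bullet Y$ depends only on the restriction of $q$ to the plane $L=0$. If this plane misses the interior of $\mathscr B$, then $L$ or $-L$ is a nonnegative combination of the six facet functions. In that case (1) and $L^2\bullet Y=0$ give $Yf=0$ for a facet function $f$, and we replace $L$ by $f$. So we may assume that $K=\mathscr B\cap\{L=0\}$ is a polygon.

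It suffices to prove $q\bullet Y\ge0$ for each of the three kinds of summand in Lemma 1. For squares this is clear. For products it follows from (1), because an affine function on the plane that is nonnegative on $K$ has an extension that is nonnegative on $\mathscr B$.

The third kind occurs only if $K$ has at least five vertices. Five vertices determine a quadratic on the plane up to scale. We therefore need only find one quadratic $r$ that vanishes at all vertices of $K$, is positive somewhere on $K$, and has $r\bullet Y\ge0$.

Let $S$ be the set of vertices of $\mathscr B$ where $L<0$. Each vertex of $K$ is the unique zero of $L$ on some edge leaving $S$. Up to symmetry and complementation, a set of cube vertices cut off by a plane is a vertex, an edge, a facet, or one of the two sets below. In the first three cases at most four edges leave $S$.

*The set $\{100,010,110,111\}$.* Take
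$$r=z(1-x-y)+xy=z(1-x)(1-y)+(1-z)xy.$$
It vanishes on the six edges leaving $S$ and is positive inside $\mathscr B$. Its images under the symmetries of the cube are the four triangle polynomials: three obtained by permuting the variables, and $(1-z)(1-x-y)+xy$. All four are nonnegative on $\mathscr D_{000}$ by (1), and hence on every $\mathscr D_v$.

*The set $\{100,010,110\}$.* Up to sign, $L$ has the form (2). Take $r$ from (3). It vanishes on $t00$, $0t0$, $10t$ and $01t$, and equals $-L$ on $11t$, so it vanishes at the vertices of $K$. The vertices on $t00$ and $0t0$ are distinct, so $h>0$ and $r$ is positive at their midpoint. One of $1-x-y$, $x-y$, $y-x$, $x+y-1$ is nonnegative on $\mathscr V_v$. The corresponding line of (3), together with (1) and $YL=0$, gives $r\bullet Y\ge0$. □

Explicitly, $Y\in\mathscr C(\mathscr B)$ if and only if $Y_{00}=1$ and $Y$ is a sum of four positive semidefinite matrices, each satisfying the fifteen RLT inequalities of its bipyramid. Compared with five tetrahedra, this uses one block fewer but 60 linear inequalities instead of 30. Analyzing extreme points by rank goes back to Pataki [12]; for a recent use on the cube, see [7].

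## 3 Pieces and edges

In this section we derive a restriction on the edges that one piece can cover. The starting point is the factorization theorem of Gouveia, Parrilo and Thomas, in the following form.

**Proposition 2** [10] *Let $\mathscr D\subset\mathscr C(\mathscr P)$ have a formulation $M_1,\dots,M_N$, and suppose $F=\{p\in\mathscr P\mid Y(p)\in\mathscr D\}$ is nonempty. There are semialgebraic maps $A_j,B_j$ with positive semidefinite values such that*
$$q(p)=\sum_{j=0}^N A_j(p)\bullet B_j(q)\qquad(p\in F,\ q\text{ valid for }\mathscr P). \tag{4}$$
*The term $j=0$ is scalar, and the order of each other term is at most that of $M_j$. Each $A_j$ is bounded, and each $B_j$ is bounded on bounded sets.*

To obtain this form, restrict the feasible set in $(Y,u)$ to its affine hull, and restrict each $M_j$ to its range at a relative interior point. The system is then strictly feasible, so duality gives (4) with $A_j(p)=M_j(Y(p),u(p))$. All choices can be made semialgebraically [4]. Whenever the ranges of the $A_j(p)$, or those of the $B_j(q)$, span a proper subspace, compress both maps to that subspace. When this process stops, each map has finitely many values with a positive definite sum, and (4) gives the bounds.

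We use two further facts about semialgebraic sets [4]. First, a semialgebraic matrix function on an open set is analytic and of locally constant rank outside a closed, nowhere dense semialgebraic set. We call an argument *regular* if it avoids this set for all the maps under discussion. Along an edge, only finitely many points are irregular.

Second, a nowhere dense semialgebraic subset of $\Re^4$ lies in an algebraic hypersurface, which contains only finitely many hyperplanes. Hence, for maps defined on an open set of affine functions $L$, and for all but finitely many $p$, the regular $L$ are dense among those with $L(p)=0$.

The next lemma rests on a local form of the fundamental theorem of projective geometry.

**Proposition 3** [14] *A continuous injection from an open ball in $\Re^3$ to real projective 3-space that maps segments into lines is the restriction of a projective transformation.*

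**Lemma 2** *Let $A$ and $B$ be analytic maps on connected open sets $U\subset\Re^3$ and $W\subset\Re^4\setminus\{0\}$, with positive semidefinite values of order $n\le4$. Suppose that some $L\in W$ vanishes somewhere in $U$, that $A(p)\bullet B(L)=0$ whenever $L(p)=0$, and that $A\bullet B$ is not identically zero. Then $n=4$, and there is an invertible $G$ such that $B(L)$ is a multiple of $GLL^TG^T$ for every $L\in W$.*

*Proof* Choose columns $\alpha$ of $A$ and $\beta$ of $B$ such that $f(p,L)=\alpha(p)^T\beta(L)$ is not identically zero. Since $A\bullet B=0$ implies $AB=0$, the function $f$ vanishes on the smooth hypersurface $L(p)=0$. Near a suitable point of this hypersurface, $f=L(p)^m\tilde f$ with $m\ge1$ and $\tilde f$ analytic and nowhere zero. Choose affine coordinates in which that point is $p=0$, $L=z$, and consider $L=z-c_0-c_1x-c_2y$.

Scale $x,y,c_1,c_2$ by $\varepsilon$ and $z,c_0$ by $\varepsilon^2$. Then $\varepsilon^{-2m}f$ converges to a nonzero multiple of $L(p)^m$. Every matrix of values $f(p_i,L_k)$ has rank at most $n$, so the same holds for the limit. But the powers $L^m$ span a space of dimension $\binom{m+3}{3}$. Hence $m=1$ and $n=4$.

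Form the $4\times4$ matrix of derivatives of $f$ at the chosen point, with rows $1,\partial_z,\partial_x,\partial_y$ and columns $1,\partial_{c_0},\partial_{c_1},\partial_{c_2}$. The first row and the first column are nonzero exactly in their second entries, and the lower right $2\times2$ submatrix is $-\tilde fI$. The matrix is therefore nonsingular. Thus $\alpha$ and its three partial derivatives are independent, and $p\mapsto[\alpha(p)]$ is a local diffeomorphism into projective space.

This map sends each plane near $z=0$ into the plane $\beta(L)^\perp$. Intersecting pairs of such planes, we see that it sends an open set of lines into lines. So $\alpha,\partial_w\alpha,\partial_w^2\alpha$ are dependent for an open set of points and directions $w$, and by analyticity for all of them. All segments in a small ball are consequently mapped into lines.

By Proposition 3, $\alpha(p)$ is locally a nonzero multiple of $G^{-T}\binom1p$ for some invertible $G$. For $L$ near $z$, the matrix $B(L)$ annihilates these vectors whenever $L(p)=0$, so its range lies in the span of $GL$. This conclusion extends to $W$ by analyticity. □

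Let $Z$ be a finite set of points, each interior to an edge of $\mathscr P$. Call $Z$ *compatible* if for every valid $q$ there is a quadratic $\sigma\succeq0$ such that, for each $p\in Z$,
$$\sigma(p)\le q(p),\qquad\text{and}\qquad q(p)=0\ \Longrightarrow\ \sigma=q\ \text{ on the edge containing }p. \tag{5}$$

**Lemma 3** *Suppose $\mathscr C(\mathscr P)$ is a disjunction with $k$ pieces. After finitely many exceptional points are removed from the edges of $\mathscr P$, every finite set of remaining edge points is a union of at most $k$ compatible sets.*

*Proof* Each $Y(p)$ is an extreme point of $\mathscr C(\mathscr P)$ and so belongs to a piece. The closed sets $F$ of Proposition 2 therefore cover $\mathscr P$, and those with nonempty interior already do so. Fix one of these. Let $A,B$ be the factors in (4) that come from its block, and write $B_j(L)$ for $B_j(L^2)$.

Choose a regular $p_0\in\operatorname{int}F$ and a regular nonconstant $L_0$ with $L_0(p_0)=0$. The scalar terms in (4) vanish at this pair. Their factors have locally constant rank, so they also vanish nearby, and there
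$$A(p)\bullet B(L)=L(p)^2. \tag{6}$$
By Lemma 2, after a change of basis in the block, $B(L)=\lambda(L)LL^T$ with $\lambda>0$. For $p$ near $p_0$, the matrix $A(p)$ annihilates all nearby $L$ vanishing at $p$, so $A(p)=w(p)Y(p)$. Now (6) gives $w(p)\lambda(L)=1$, so $w$ is constant. After rescaling, $A(p)=Y(p)$ on an open set $U$ of regular points.

For all but finitely many $p\in F$, some regular nonconstant $L_1$ vanishes both at $p$ and at a point of $U$. Equation (6) holds near the latter point, which gives $B(L)=LL^T$ near $L_1$. Equation (6) also holds at $p$ for all $L$ near $L_1$, so $A(p)=Y(p)$.

Declare exceptional the points just omitted, the vertices of $\mathscr P$, the relative boundary points of $F$ in each edge, and the points that are irregular along an edge. Near any other edge point $p\in F$, equation (4) expresses $q$ along the edge as $\sigma=B(q)$ plus nonnegative scalar terms. If $q(p)=0$, these terms vanish on an interval around $p$. Then $q=\sigma$ on that interval, and hence on the edge. This proves (5). □

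## 4 Lower bounds for the 3-cube and for pyramids

To apply Lemma 3 we need valid quadratics that vanish on several edges. With $L$ and $r$ as in (2) and (3), and $\kappa\ge0$, let
$$q_{L,\kappa}=L^2+2\kappa r+\kappa^2xy=(L-\kappa y)^2+2\kappa(r+yL)+\kappa^2y(x-y). \tag{7}$$
By (3), this is nonnegative on the half $y\le x$ of the cube. Exchanging the roles of $x$ and $y$ shows that it is valid for $\mathscr B$. Moreover,
$$q_{L,\kappa}=L^2\ \text{ on } t00,\ 0t0,\ 10t,\ 01t,\qquad q_{L,\kappa}=(L-\kappa)^2\ \text{ on }11t. \tag{8}$$
For $h=a=0$, $\kappa=1$ and $(b,d)=(0,1),(0,2),(1,2)$, these are the three extended triangle inequalities of [2]. We recall having seen the general family in an equivalent form but cannot give a source, and we claim no novelty for it.

The *position* of a point on an edge of $\mathscr B$ is the value of its free coordinate.

**Lemma 4** *Choose one interior point on each edge of $\mathscr B$, with distinct positions. Let the position exceed $2/3$ on the three edges at $111$ and be less than $1/3$ on the other nine. A compatible subset $Z$ of these points either has at most three elements or consists of the four points on a facet.*

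*Proof* We use $q=q_{L,\kappa}$ with $h=0$, $d=1$ and $\kappa>0$. A positive semidefinite quadratic that vanishes at three noncollinear points is a multiple of the square of the equation of their plane. In each case below, this fact together with (5) and (8) determines $\sigma$. The first two cases use only that the positions are distinct, so symmetries of the cube may be applied to them.

Suppose $Z$ has points on $t00$ and $11t$, the latter at position $\tau$. Take $a=0$ and $b=\tau-\kappa$, with $\kappa$ small. Then $q$ vanishes on all of $t00$, so $\sigma=(z-\tau y)^2$ and
$$q-\sigma=2\kappa z(1-x)+\kappa(2\tau-\kappa)\,y(x-y).$$
This is negative inside $0t0$ and $t10$, and on $01t$ at positions below $\tau-\kappa/2$. So $Z$ has no point on $0t0$ or $t10$, and none on $01t$ below $\tau$. The reflection $x\to1-x$ preserves $t00$ and exchanges $01t$ with $11t$, so it also excludes a point on $01t$ above $\tau$.

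Suppose next that $Z$ has points on $t00$ and $01t$, the latter at position $b$. With $a=0$ we get $\sigma=L^2$. On $t11$ and $1t1$ we then have $q-\sigma=\kappa(2b+\kappa-2)xy$, which is negative inside these edges for small $\kappa$. After reflection, points on $t00$ and $11t$ exclude points on $t11$ and $0t1$.

The symmetry $(x,y,z)\to(1-z,1-y,1-x)$ exchanges $t00$ and $11t$. It carries $0t0$, $t10$, $01t$, $t11$ to $1t1$, $10t$, $t01$, $00t$. Thus points on $t00$ and $11t$ exclude every other edge except $1t0$. All pairs of skew edges are equivalent under symmetry, so $|Z|\le3$ whenever $Z$ meets two skew edges.

Lines that are pairwise coplanar are concurrent, parallel, or contained in one plane. If $|Z|\ge4$, its edges therefore bound a facet or are four parallel edges. In the latter case, permute coordinates so that they are parallel to the $z$-axis. Choose $a$, $b$ and $a+b+\kappa$ to be the positions on $10t$, $01t$ and $11t$; the hypothesis gives $\kappa>0$. Then $\sigma=(L-\kappa(x+y-1))^2$, and $q-\sigma=-\kappa^2$ on $00t$. This contradicts (5). □

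**Theorem 2** *The least number of pieces in a disjunction equal to $\mathscr C(\mathscr B)$ is four.*

*Proof* Theorem 1 gives four pieces. If three sufficed, choose twelve nonexceptional points as in Lemma 4. By Lemma 3 they are covered by three compatible sets. Each of these must consist of the four points on a facet, and no two of the facets can share an edge. The cube has no such three facets. □

The saving over triangulation cannot exceed a constant factor for all polytopes, as the next family shows.

**Theorem 3** *Let $\mathscr P$ be a pyramid over an $m$-gon inscribed in a circle. Every disjunction equal to $\mathscr C(\mathscr P)$ has at least $m/3$ pieces.*

*Proof* We may assume that the base $K$ has vertices $v_1,\dots,v_m$ on the unit circle in the plane $z=0$, and that the apex is $(0,0,1)$. The substitution $u=(x,y)/(1-z)$, $s=z/(1-z)$ maps $\mathscr P$ without its apex onto $K\times[0,\infty)$. Division by $(1-z)^2$ carries quadratics in $p$ bijectively to quadratics in $(u,s)$, preserving validity, semidefiniteness and (5). We work in these coordinates.

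Choose nonexceptional points $(v_i,\tau_i)$ with $0<\tau_i\le\varepsilon\tau_{i+1}$. By Lemma 3, it is enough to show that no four are compatible when $\varepsilon$ is small. Given four, relabel them so that $v_1,v_2,v_3,v_4$ are in cyclic order and $\tau_2$ is the largest of their heights.

Let $f$ be the affine function of $u$ with $f(v_1)=f(v_3)=0$ and $f(v_2)=1$. Let $\ell$ be the affine function with $\ell(v_i)=\tau_i$ for $i=1,2,3$. Since $\ell/\tau_2=f+O(\varepsilon)$, we can fix $\varepsilon$, depending only on $K$, so that $\ell<0$ at every vertex where $f<0$. Put $g(u)=1-v_2^Tu$ and
$$q=(s-\ell)^2+1-\|u\|^2+\theta fg .$$

We claim that $q$ is valid for small $\theta>0$. This is clear where $f\ge0$. On $K\cap\{f\le0\}$ we have $q\ge\varphi+\theta fg$, where
$$\varphi=\min(\ell,0)^2+1-\|u\|^2 .$$
On that set $\varphi$ is continuous and vanishes only at $v_1$ and $v_3$. The sides of $K$ are chords of the circle, so near either of these vertices $\varphi\ge\gamma\|u-v_i\|$ for some $\gamma>0$. Since $|fg|=O(\|u-v_i\|)$ there, the ratio $|fg|/\varphi$ is bounded, and the claim follows.

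On the edge over $v_i$, $i\le3$, we have $q=(s-\tau_i)^2$. Compatibility would force $\sigma=(s-\ell)^2$. At the fourth point, however, $q-\sigma=\theta f(v_4)g(v_4)<0$. □

This pyramid has a triangulation with $m-2$ tetrahedra, so the representation of [1] is within a factor of three of the best disjunction. Every three-dimensional polytope with $n$ vertices can be triangulated with $O(n)$ tetrahedra by coning from a vertex. The worst-case number of pieces is therefore $\Theta(n)$.

## 5 General formulations for the 3-cube

In a general formulation the blocks may share variables, so a point of the cube need not be covered by any one block. The family (7) still gives a restriction, because its five zeros are not coplanar although it converges to a square.

**Theorem 4** *Every formulation of $\mathscr C(\mathscr B)$ by blocks of order at most four has at least two blocks of order four, and at least three blocks in all.*

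*Proof* Apply Proposition 2 with $F=\mathscr B$. At each point $p$ of an edge, replace the tuple $(A_j(p))$ by a limit of its values at regular interior points tending to $p$. Such limits exist by boundedness and can be chosen semialgebraically. Equation (4) is preserved.

Let $\Omega$ be the open set of affine functions that are negative at three vertices of $\mathscr B$ and positive at the other five. Up to symmetry, each $L\in\Omega$ has the form (2) with $h,a,b>0$ and $d>c$. Its plane cuts the cube in a pentagon with vertices on the five edges in (8). We call the vertex on $11t$ *special*. Define $B_j(L)=\lim_{\kappa\downarrow0}B_j(q_{L,\kappa})$; the limit exists because the function is bounded and semialgebraic. Then
$$L(p)^2=\sum_jA_j(p)\bullet B_j(L). \tag{9}$$

Fix a regular $L\in\Omega$ and a ball $W$ of regular functions around it. Call block $j$ *standard at $L$* if it has order four and, for some invertible $G_j$,
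$$B_j(L')=\lambda_j(L')\,G_jL'L'^TG_j^T,\qquad\lambda_j(L')>0\qquad(L'\in W).$$
For such a block, (9) implies that
$$A_j(p)=w_j(p)\,G_j^{-T}Y(p)G_j^{-1},\qquad w_j(p)\ge0, \tag{10}$$
at every $p\in\mathscr B$ where some $L'\in W$ vanishes. By Lemma 2, all other terms of (9) vanish near each pair $(p,L')$ with $p$ a regular interior point, $L'\in W$ and $L'(p)=0$. Dividing (9) by $L'(p)^2$ near these pairs and passing to the limit gives
$$\sum_{j\ \mathrm{standard}}\lambda_j(L)w_j(p)=1\quad\text{at each vertex $p$ of the pentagon of }L. \tag{11}$$

Call block $j$ *active* at $p$ if $A_j(p)\ne0$. Call $L$ *generic* if it is regular and the vertices of its pentagon are regular along their edges. For generic $L$ we claim:

> (∗) Some standard block is active at each vertex of the pentagon, but no standard block is active at the special vertex and three others.

The first assertion follows from (11). For the second, suppose block $j$ were active at four such vertices. For small $\kappa>0$ it is also active at the point of $11t$ where $L=\kappa$. By (8), this point and the three nonspecial vertices are zeros of $q_{L,\kappa}$, and they are affinely independent. By (10), the ranges of $A_j$ at these points span $\Re^4$. Thus (4) forces $B_j(q_{L,\kappa})=0$, whence $B_j(L)=0$, a contradiction.

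By (∗) there are at least two standard blocks, which proves the first statement of the theorem.

Suppose now that there are only two blocks. Both are then standard at every generic $L$. We first show that $G_j$ is independent of $L$ up to scale. By (∗), each block $j$ is active at some vertex of the pentagon. Hence (10) holds with $w_j>0$ on a nonempty open set $U_L$.

Given generic $L$ and $L'$, choose a line that meets $U_L$ and $U_{L'}$ and is not coplanar with any two vertices of $\mathscr B$. Rotate an oriented plane through a half turn about this line. The number of vertices on its negative side passes from some $i$ to $8-i$ in eight steps of size one, so it takes the value three or five. After a sign change if necessary and a perturbation, we obtain a generic function whose plane meets both open sets. Comparing (10) on these sets shows that the three matrices $G_j$ are proportional. We may therefore take $G_j=I$ throughout.

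Discard the finitely many edge points that are irregular along their edge, or for which the regular functions are not dense among the members of $\Omega$ vanishing there. Generic functions are dense among those vanishing at any remaining interior point $p$ of an edge, so $A_j(p)=w_j(p)Y(p)$. Call $p$ *pure of type $j$* if block $j$ is the only block active there. This property is locally constant along the edge.

Let $p$ and $p'$ be distinct pure points of type $j$, and choose a generic $L$ with $L(p)=0\ne L(p')$. By (9) and (11),
$$\lambda_j(L)w_j(p')\le1=\lambda_j(L)w_j(p).$$
By symmetry, $w_j$ has one value $w$ at all pure points of type $j$. The last paragraph of the proof of Lemma 3, with $\sigma=wB_j(q)$, now shows that every finite set of pure points of type $j$ is compatible.

Choose twelve of the remaining points as in Lemma 4. Suppose one of them, $p$, is not pure, so that both blocks are active there. Take a generic $L$ with special vertex $p$. By (∗), each block is active at no more than two of the other four vertices, so all four are pure.

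In the coordinates of (2), $p$ has position $\tau=c/d$. Subject to this, the position $h/(h+a)$ on $t00$ can take any value in $(0,1)$, and the position $a/d$ on $10t$ can take any value in $(0,\tau)$. By density and symmetry, the chosen points on edges skew to the edge of $p$ are pure. So is any chosen point of smaller position on a parallel edge in a common facet.

Consequently, no two of the edges with impure points are skew, or parallel in a common facet. Four pairwise coplanar edges must be parallel or bound a facet, so at most three points are impure. At least nine points are pure, and five of them have the same type. These five are compatible, contradicting Lemma 4. □

The first part of Theorem 4 places no limit on the number of smaller blocks. Thus $Y\succeq0$, together with finitely many linear, second-order cone and $3\times3$ semidefinite constraints in any auxiliary variables, never describes $\mathscr C(\mathscr B)$. In particular, the linear cuts that can be separated as in [5] cannot be replaced by a fixed finite list.

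By Theorems 1 and 4, the least number of blocks of order at most four in a formulation of $\mathscr C(\mathscr B)$ is three or four. Theorem 2 shows that a formulation with three could not be a disjunction of one-block pieces. Whether one exists remains open.
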